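\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\mA}{{\mathcal A}}
\newcommand{\mI}{{\mathcal I}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\tr}{{\mathsf T}}

\title{A Short Proof and a Correction of the Stability Theorem
for Cyclic Phase BackPressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le, Kov\'acs, Walton, Vu, Andrew and Hoogendoorn state that their cyclic
phase BackPressure policy keeps the long run mean number of cars in a road
network at most $K/\epsilon$ whenever the demand is feasible with slack
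$\epsilon$. We give a half-page proof of this bound under their stochastic
assumptions. The statement needs one correction, because for arbitrary phase
sets it is false, as we show with two junctions. We prove it for all feasible
demands when any in-road of a phase can be held at red. For arbitrary phase
sets we prove it for the demands that are feasible with no unused service.
The main step is one identity, which compares the green times of the policy
directly with those of a feasible plan.
\end{abstract}

\section{Introduction}

A signalized road network can carry only as much traffic as its green times
allow. Demand is seldom known in advance, so it is useful to have rules that
set green times from local queue measurements and provably keep the queues
under control.

The best known rule of this kind is BackPressure, introduced for radio
networks by Tassiulas and Ephremides \cite{TE} and brought to traffic signals
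by Wongpiromsarn et al.\ \cite{Wong} and Varaiya \cite{Varaiya}; see
\cite{Levin,Asif} for reviews. It gives all the green time to a phase of
maximum weight. Le et al.\ \cite{Le} instead divide each cycle in proportion
to the exponentials of the weights, so that no phase is ever skipped. Their
main result, Theorem~1 of \cite{Le}, bounds the mean queue size under
time-varying demand, queue measurement errors and estimated turning
fractions. We refer throughout to the arXiv text of \cite{Le}.

We know of two routes to such a bound. Both study the drift of the sum of
squared queue lengths, and both pass through the maximum weight. The route of
\cite{Le} takes seven lemmas and a proposition, and bounds the maximum weight
from below by a min--max argument. A shorter route can be assembled from
standard tools \cite{GNT,Neely,Varaiya}. It compares a feasible plan with the
maximum of the true weights. It compares that maximum with the maximum of the
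measured weights (see also \cite{Hsieh}). Finally it compares the latter with
the exponential allocation, by an entropy bound as in Shah and Shin
\cite{SS}.

Our proof replaces these three comparisons by one identity and never forms a
maximum. Up to scaling and an additive constant, the weight of a phase is the
logarithm of its green time. The constant cancels between two plans with the
same total green time, and what remains is bounded using $x\log(1/x)\le1$.
The comparison is linear in the weights, so measurement and estimation errors
need no lemmas of their own. We use no min--max argument, entropy
maximization, matrix inverse or case analysis of the queue recursion.

The ingredients are classical, and the simplification lies in how few of them
are needed. The quadratic function comes from \cite{TE}, and comparison with
a fixed plan is the method of \cite{GNT,Neely}. Unused service is handled as
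in \cite{Varaiya}. Taking logarithms of exponential weights is the
calculation behind the Gibbs variational principle, used in \cite{SS} and in
Lemma~2 of \cite{Le}.

Two points in the statement need care. The first is that \emph{Theorem~1 of
\cite{Le} is false as printed}. Its proof tacitly assumes that a feasible
plan can be chosen with no unused service. This is true when the phase sets
are closed under turning in-roads red. Such a condition is usual for
BackPressure \cite{TE,Gregoire,WX}, but it is absent from \cite{Le}. We prove
the theorem for all feasible demands under this condition. We also prove it
for arbitrary phase sets whenever the tacit assumption holds.

The second point concerns the turning fractions. Equation~(3) of \cite{Le},
which we retain, makes the mean service a function of the true and measured
queues alone. This restricts the estimator, and we show that without the
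restriction an unbiased estimator can destabilize the network. Estimators
that converge fast enough can be used without it.

Section~\ref{sec:model} recalls the model and the policy.
Section~\ref{sec:results} states the results, Section~\ref{sec:examples}
gives the two counterexamples, and Section~\ref{sec:concl} concludes.
Appendix~\ref{app:est} treats convergent estimators, and
Appendix~\ref{app:proof} contains the stability proofs. The proof of the
main theorem is in \ref{app:main}.

\section{Cyclic Phase BackPressure Traffic Signal Control}\label{sec:model}

\subsection{Notation and Network Description}

A set $\mI$ of $n$ in-roads is partitioned into sets $\mI_j$, one for each
junction $j\in\mJ$. Junction $j$ has a finite nonempty set $\mS_j$ of phases.
A phase is a vector $\sigma\in\bR_+^{\mI}$ of service rates, supported on
$\mI_j$. Let $N=\sum_j|\mS_j|$. Inequalities between vectors are
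coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

Cycles are numbered $t=0,1,\dots$. Each has length $T$, of which $L$ is lost
to switching. Put $\gamma=1-L/T\in(0,1]$. A \emph{split} is a family
$\rho=(\rho^j_\sigma)\ge0$ with $\sum_{\sigma\in\mS_j}\rho^j_\sigma=\gamma$
for every $j$. The service that it offers is
\[
 m(\rho)=\sum_{j\in\mJ}\sum_{\sigma\in\mS_j}\rho^j_\sigma\,\sigma .
\]
The \emph{closure} of $\mS_j$ consists of all vectors obtained from a member
of $\mS_j$ by setting any subset of its coordinates to zero, that is, by
holding those in-roads at red. We call $\mS_j$ \emph{closed} if it equals its
closure.

\subsection{Queue Dynamics Model}

The nonnegative random vectors $Q(t)$, $A(t)$ and $S(t)$ are the queue
lengths, external arrivals and potential services in cycle $t$. The
departures are $D_i(t)=\min\{S_i(t),Q_i(t)\}$. A fraction $p_{ii'}(t)$ of the
departures from $i$ joins $i'$. The random matrix $p(t)$ is substochastic,
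and cars that join no in-road leave the network. Thus
\begin{equation}\label{dyn}
 Q(t+1)=Q(t)+A(t)-D(t)+p(t)^\tr D(t).
\end{equation}
The controller sees $\hat Q(t)=Q(t)+\delta(t)$, where $\delta(t)$ is a
measurement error. We assume the following for all $t$.
\begin{enumerate}
\item[(H1)] There are finite constants such that $S_i(t)\le S_{\max}$,
$\sigma_i\le S_{\max}$, $|\delta_i(t)|\le\delta_{\max}$ and
$\bE\|A(t)\|^2\le M$. Also $\bE\|Q(0)\|^2<\infty$.
\item[(H2)] $\bE[A(t)\mid Q(t)]=\bar a(t)$ and
$\bE[p(t)\mid Q(t),S(t)]=\bar p$, where $\bar a(t)$ and $\bar p$ are
deterministic.
\end{enumerate}

\subsection{Cyclic Phase BackPressure Control Policy}

Fix $\eta>0$. Given an estimate $\bar q(t)$ of $\bar p$, the policy of
\cite{Le} uses the split $P(t)$ defined by
\begin{equation}\label{policy}
 w_\sigma(t)=\sigma\cdot(I-\bar q(t))\hat Q(t),
 \qquad
 P^j_\sigma(t)=\gamma\,
 \frac{e^{\eta w_\sigma(t)}}{\sum_{\pi\in\mS_j}e^{\eta w_\pi(t)}} .
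\end{equation}
(The factor $\gamma$ is required by equation~(2) of \cite{Le} but omitted
from its equation~(7). The version without it is our case $\gamma=1$.) The
last assumption ties the service to the policy and says that the estimate is
unbiased.
\begin{enumerate}
\item[(H3)] $\bE[S(t)\mid Q(t),\delta(t)]=m(P(t))$ and
$\bE[\bar q(t)\mid Q(t),\delta(t)]=\bar p$.
\end{enumerate}
Each of (H1)--(H3) is assumed or used in \cite{Le}; see
Appendix~\ref{app:assump}.

\section{Mathematical Results -- Stability of the Policy}\label{sec:results}

\subsection{Stability Region and Queueing Stability}

The stability region $\mA$ of \cite{Le} is the set of $a\ge0$ for which some
positive vectors $\rho$ and $s$ satisfy
\begin{equation}\label{region}
 a+\bar p^\tr s<s,\qquad
 \sum_{\sigma\in\mS_j}\rho^j_\sigma\le\gamma\quad(j\in\mJ),\qquad
 s\le m(\rho).
\end{equation}
Asking for equality in the last two constraints gives the demands that are
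feasible with no unused service:
\[
 \mA_==\{a\ge0:\ a+\bar p^\tr m(\rho)<m(\rho)
 \text{ for some split }\rho\}.
\]
The inequality here is strict, so $\rho$ can be taken positive, and hence
$\mA_=\subseteq\mA$. For closed phase sets the two regions coincide
(Lemma~\ref{closure}).

Write $Q^\Sigma(t)=\sum_iQ_i(t)$. The network is \emph{stable} if the
averages $\tau^{-1}\sum_{t<\tau}\bE Q^\Sigma(t)$ are bounded in $\tau$. Under
time-varying demand they need not converge, so we use an upper limit where
\cite{Le} writes a limit.

\subsection{Main Theoretical Results}

Theorem~1 of \cite{Le} asserts stability, for arbitrary phase sets, whenever
$\bar a(t)+\epsilon\one\in\mA$ for some $\epsilon>0$ and all $t$. We first
record that this cannot be proved.

\begin{proposition}\label{counter}
There is a network of two junctions satisfying {\rm(H1)--(H3)}, with
$L=0$, exact measurements, known turning fractions and i.i.d.\ arrivals of
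mean $a$, such that $a+\frac1{50}\one\in\mA$ and yet
$\bE Q^\Sigma(t)\ge t/2$ for all $t$ and all $\eta>0$.
\end{proposition}

The corrected theorem is as follows.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)} and let $\epsilon>0$. Suppose that either
\begin{enumerate}
\item[\rm(a)] the phase sets are closed and
$\bar a(t)+\epsilon\one\in\mA$ for all $t$, or
\item[\rm(b)] the phase sets are arbitrary and
$\bar a(t)+\epsilon\one\in\mA_=$ for all $t$.
\end{enumerate}
Then under the policy \eqref{policy},
\begin{equation}\label{bound}
 \limsup_{\tau\to\infty}\,
 \bE\Big[\frac1\tau\sum_{t=0}^{\tau-1}Q^\Sigma(t)\Big]\le\frac K\epsilon,
\end{equation}
where $K=M+(4n^2+n)S_{\max}^2+2nS_{\max}\delta_{\max}+N/\eta$.
\end{theorem}

Hypothesis (b) is the one that the original argument uses. The proof of
Lemma~7 of \cite{Le} replaces $s$ by $m(\rho)$ in \eqref{region}, and later
takes all the available green time to be allocated. These steps are not valid
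in general, since raising $s_i$ can violate the first constraint of
\eqref{region} downstream of $i$.

When the phase sets are not closed, the whole region $\mA$ is recovered by
closing them. The next statement follows at once from Lemma~\ref{closure} and
Theorem~\ref{main}(b).

\begin{corollary}\label{cor}
Let the phase sets be arbitrary, and suppose that
$\bar a(t)+\epsilon\one\in\mA$ for some $\epsilon>0$ and all $t$. If the
policy \eqref{policy} is run on the closures of the phase sets, with the same
$\gamma$, and {\rm(H1)--(H3)} hold, then \eqref{bound} holds with $N$
counting the phases of the closures.
\end{corollary}

This modification is compatible with the original cyclic order. Assign each
new phase to an original phase from which it was obtained, and run it as part
of that phase. The same service $m(P(t))$ is then offered by keeping the
original sequence and ending some greens early.

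\section{Counterexamples -- The Role of the Hypotheses}\label{sec:examples}

In both examples $L=0$, $\delta(t)=0$ and $Q(0)=0$. Given the past and the
current split, $S_i(t)$ is a Bernoulli variable with mean $m_i(P(t))$.
Arrivals are Bernoulli and are drawn afresh in each cycle. There are two
junctions with two phases each. A phase of weight $u$ that competes with a
phase of weight $0$ receives the share $f(u)=1/(1+e^{-\eta u})$, and
\begin{equation}\label{logistic}
 f(u)+f(-u)=1.
\end{equation}

\subsection{Phase Sets That Are Not Closed}

\begin{proof}[Proof of Proposition~\ref{counter}]
Junction $j\in\{1,2\}$ has in-roads $x_j,y_j,z_j$. Its first phase serves
$x_j$ and $y_j$, and its second serves $z_j$, all at rate $1$. Cars served at
$y_j$ join $x_{3-j}$, and all other served cars leave. Take
$\bar q(t)=\bar p$. The arrival rate is $3/4$ at $x_1$ and $x_2$, and $0$
elsewhere.

At each junction take $\rho=(0.9,0.1)$ and $(s_x,s_y,s_z)=(0.9,0.1,0.1)$.
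Since $0.75+0.02+0.1<0.9$ and $0.02<0.1$, we have
$a+\frac1{50}\one\in\mA$.

The in-roads $y_j$ and $z_j$ are always empty. So both second phases have
weight $0$, while the first phases have weights $Q_{x_1}-Q_{x_2}$ and
$Q_{x_2}-Q_{x_1}$. By \eqref{logistic}, the mean service offered to $x_1$ and
$x_2$ together is exactly $1$ in every cycle. The mean number of arrivals is
$3/2$, so $\bE Q^\Sigma(t)\ge t/2$.
\end{proof}

\subsection{Estimates That Are Only Unbiased}\label{sec:unbiased}

Now let each junction $j\in\{1,2\}$ have a single in-road $j$ and two phases,
of rates $1$ and $0$. These phase sets are closed. Let $p_{12}(t)$ and
$p_{21}(t)$ be fresh independent fair coins with values in $\{0,1\}$, and let
$p_{11}(t)=p_{22}(t)=0$. Fix $k\ge1$ and let both arrival rates be
$\frac12-\frac18 4^{-k}$. The split that is always green shows that
$a+\epsilon\one\in\mA_=$ for $0<\epsilon<\frac18 4^{-k}$.

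Let $\bar q(t)$ have zero diagonal, and let $\bar q_{12}(t)$ and
$\bar q_{21}(t)$ each be the average of $k$ fresh independent fair coins.
This estimate is unbiased and independent of the queue history. With
probability $4^{-k}$ both entries equal $1$. The green phases then have
weights $\pm(Q_1-Q_2)$, and by \eqref{logistic} the total mean service is
$1$. Otherwise it is at most $2$. A served car leaves the network with
probability $\frac12$, so
\[
 \bE Q^\Sigma(t+1)-\bE Q^\Sigma(t)
 \ \ge\ \big(1-\tfrac14 4^{-k}\big)-\tfrac12\big(2-4^{-k}\big)
 \ =\ \tfrac14 4^{-k}.
\]
The network is unstable. From cycle $k$ onwards the same calculation applies
to the average of $p(t-1),\dots,p(t-k)$, which is the estimator suggested in
\cite{Le}.

This does not contradict Theorem~\ref{main}. Here $m(P(t))$ is not a function
of $(Q(t),\delta(t))$, so the first equation of (H3) fails. It holds only
when $\bar q(t)$ is added to the conditioning.

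\section{Conclusion}\label{sec:concl}

Under (H1)--(H3), the stability of cyclic phase BackPressure follows from one
comparison between its split and a feasible split. The result covers the
whole stability region when the phase sets are closed, and the region $\mA_=$
in general. For phase sets that are not closed, the policy can be unstable at
feasible demands. We have not determined which demands in
$\mA\setminus\mA_=$ it stabilizes.

\appendix

\section{Estimation of Turning Fractions}\label{app:est}

The first equation of (H3) is natural when the turning fractions are known.
It usually fails when a noisy estimate influences the green times, and
Section~\ref{sec:unbiased} shows that unbiasedness is then not enough.
Sufficiently fast convergence is enough, even if the estimate is biased or
depends on the queues. Put
$e(t)=\sum_{i,i'}|\bar q_{ii'}(t)-\bar p_{ii'}|$.

\begin{proposition}\label{est}
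Theorem~\ref{main} remains true if {\rm(H3)} is replaced by the following
conditions: $\bE[S(t)\mid Q(t),\delta(t),\bar q(t)]=m(P(t))$, each
$\bar q(t)$ is substochastic, and $t^2\,\bP(e(t)>\theta)\to0$ as
$t\to\infty$ for every $\theta>0$.
\end{proposition}

For example, let $\bar q(t)$ be the average of $t$ independent substochastic
observations with mean $\bar p$. Hoeffding's inequality \cite{Hoeffding},
applied to each entry, gives
$\bP(e(t)>\theta)\le2n^2\exp(-2t\theta^2/n^4)$, so the last condition holds.
The proposition is proved in \ref{app:estproof}.

\section{Proof of the Main Stability Result}\label{app:proof}

\subsection{Assumptions}\label{app:assump}

We indicate where (H1)--(H3) occur in \cite{Le}. The bounds on $S(t)$ and
$\delta(t)$ are its Assumptions 1 and 5, and $\sigma_i\le S_{\max}$ is
arranged by enlarging $S_{\max}$. Its Lemma~4 uses bounded arrivals, which we
have weakened to bounded second moments. The last line of its proof uses
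$\bE\|Q(0)\|^2<\infty$. Condition (H2) follows from its Assumptions 2 and 4.
The first part of (H3) is its equation~(3), and the second is the form in
which its Lemma~5 uses unbiasedness. No result of \cite{Le} is used below.

\subsection{Lemma}

The only lemma supplies the step that is missing from \cite{Le}. It reduces
case (a) of Theorem~\ref{main} to case (b).

\begin{lemma}\label{closure}
If $a\in\mA$, then $a$ belongs to the region $\mA_=$ formed from the closures
of the phase sets.
\end{lemma}

\begin{proof}
Take $\rho$ and $s$ as in \eqref{region}, and increase $\rho$ until it is a
split. We still have $0<s\le m(\rho)$. At junction $j$, draw a phase $\sigma$
with probability $\rho^j_\sigma/\gamma$. Independently, keep each coordinate
$i$ with probability $s_i/m_i(\rho)$, and otherwise set it to zero. The laws
of the resulting vectors, multiplied by $\gamma$, form a split $\rho'$ on the
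closures with $m(\rho')=s$.
\end{proof}

\subsection{Formal Proof of Theorem~\ref{main}}\label{app:main}

\begin{proof}
By Lemma~\ref{closure} we may assume (b). Fix $t$ and omit it from the
notation. Put $R=I-\bar p$, $\mu=m(P)$ and $\Delta=Q(t+1)-Q(t)$. Choose a
deterministic split $\rho$ such that $s=m(\rho)$ satisfies
$\bar a+\epsilon\one\le R^\tr s$. Then
$Q\cdot\bar a\le s\cdot RQ-\epsilon Q^\Sigma$. Also
$\bE[S\cdot RQ]=\bE[\mu\cdot RQ]$ by (H3). Hence \eqref{dyn} and (H2) give
\begin{equation}\label{split}
\begin{aligned}
 \bE[Q\cdot\Delta]&=\bE[Q\cdot\bar a-D\cdot RQ]\\
 &\le-\epsilon\,\bE Q^\Sigma+\bE[(S-D)\cdot RQ]+\bE[(s-\mu)\cdot RQ].
\end{aligned}
\end{equation}
We bound the last two terms by constants.

We have $S-D\ge0$ and $RQ\le Q$, and $S_i>D_i$ only if $Q_i<S_{\max}$. So
\begin{equation}\label{unused}
 (S-D)\cdot RQ\le(S-D)\cdot Q\le nS_{\max}^2 .
\end{equation}

At each junction, $\eta w_\sigma-\log P^j_\sigma$ does not depend on
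$\sigma$, and $\sum_\sigma(\rho^j_\sigma-P^j_\sigma)=0$. Since
$0<P^j_\sigma\le1$, it follows that
\begin{equation}\label{key}
 \eta\,(s-\mu)\cdot(I-\bar q)\hat Q
 =\sum_{j,\sigma}(\rho^j_\sigma-P^j_\sigma)\log P^j_\sigma
 \le\sum_{j,\sigma}P^j_\sigma\log\frac1{P^j_\sigma}\le N .
\end{equation}
Take the conditional expectation given $(Q,\delta)$. By (H3), $\mu$ is a
function of $(Q,\delta)$, so on the left this just replaces $I-\bar q$ by
$R$. As $Q=\hat Q-\delta$, $|s_i-\mu_i|\le S_{\max}$ and
$|(R\delta)_i|\le2\delta_{\max}$, we get almost surely
\begin{equation}\label{regret}
 (s-\mu)\cdot RQ\le N/\eta+2nS_{\max}\delta_{\max}.
\end{equation}

Finally, $\|\Delta\|\le\|A\|+2nS_{\max}$, so
$\frac12\bE\|\Delta\|^2\le M+4n^2S_{\max}^2$. In particular every $Q(t)$ is
square integrable, and the expectations in \eqref{split} are finite. By
\eqref{split}, \eqref{unused} and \eqref{regret},
\begin{equation}\label{drift}
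 \tfrac12\bE\|Q(t+1)\|^2-\tfrac12\bE\|Q(t)\|^2
 =\bE[Q\cdot\Delta]+\tfrac12\bE\|\Delta\|^2
 \le K-\epsilon\,\bE Q^\Sigma(t).
\end{equation}
Summing over $t<\tau$ gives
\[
 \frac1\tau\sum_{t=0}^{\tau-1}\bE Q^\Sigma(t)
 \le\frac K\epsilon+\frac{\bE\|Q(0)\|^2}{2\epsilon\tau},
\]
and \eqref{bound} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{est}}\label{app:estproof}

\begin{proof}
We still have $\bE[S\cdot RQ]=\bE[\mu\cdot RQ]$, so \eqref{split},
\eqref{unused} and \eqref{key} are unchanged. Instead of conditioning in
\eqref{key}, write
\[
 RQ=(I-\bar q)\hat Q-(I-\bar q)\delta+(\bar q-\bar p)Q .
\]
Since $\bar q$ is substochastic, this gives \eqref{regret} with the extra
term $S_{\max}\,e(t)Q^\Sigma(t)$ on the right.

Fix $\theta>0$ with $\theta S_{\max}<\epsilon$. We have $e(t)\le2n$, and the
bound on $\bE\|\Delta\|^2$ gives $\bE[Q^\Sigma(t)^2]=O(t^2)$. By the
Cauchy--Schwarz inequality,
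\[
 \bE[e(t)Q^\Sigma(t)]
 \le\theta\,\bE Q^\Sigma(t)
 +2n\sqrt{\bE[Q^\Sigma(t)^2]\;\bP(e(t)>\theta)}
 =\theta\,\bE Q^\Sigma(t)+o(1).
\]
Thus \eqref{drift} holds with $K+o(1)$ in place of $K$ and
$\epsilon-\theta S_{\max}$ in place of $\epsilon$. Summing bounds the left
side of \eqref{bound} by $K/(\epsilon-\theta S_{\max})$. Now let
$\theta\downarrow0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Asif}
A.~Al Asif, C.~Tan, V.~V. Gayah and H.~Liu.
A review of max-pressure traffic signal control algorithms: state of the art
and research opportunities. arXiv:2611.04029, 2026.

\bibitem{GNT}
L.~Georgiadis, M.~J. Neely and L.~Tassiulas.
Resource allocation and cross-layer control in wireless networks.
\emph{Foundations and Trends in Networking} 1(1), 2006.

\bibitem{Gregoire}
J.~Gregoire, E.~Frazzoli, A.~de La Fortelle and T.~Wongpiromsarn.
Back-pressure traffic signal control with unknown routing rates.
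arXiv:1401.3357, 2014.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58:13--30, 1963.

\bibitem{Hsieh}
P.-C. Hsieh et al.
Throughput-optimal scheduling for multi-hop networked transportation systems
with switch-over delay. arXiv:1701.03991, 2017.

\bibitem{Le}
T.~Le, P.~Kov\'acs, N.~Walton, H.~L. Vu, L.~L.~H. Andrew and
S.~S.~P. Hoogendoorn.
Decentralized signal control for urban road networks.
\emph{Transportation Research Part C} 58:431--450, 2015. arXiv:1310.0491.

\bibitem{Levin}
M.~W. Levin.
Max-pressure traffic signal timing: a summary of methodological and
experimental results.
\emph{Journal of Transportation Engineering, Part A} 149(4):03123001, 2023.

\bibitem{Neely}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and
Queueing Systems}. Morgan \& Claypool, 2010.

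\bibitem{SS}
D.~Shah and J.~Shin.
Randomized scheduling algorithm for queueing networks.
\emph{Annals of Applied Probability} 22(1):128--171, 2012. arXiv:0908.3670.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies
for maximum throughput in multihop radio networks.
\emph{IEEE Transactions on Automatic Control} 37(12):1936--1948, 1992.

\bibitem{Varaiya}
P.~Varaiya.
Max pressure control of a network of signalized intersections.
\emph{Transportation Research Part C} 36:177--195, 2013.

\bibitem{WX}
N.~Walton and K.~Xu.
Learning and information in stochastic networks and queues.
arXiv:2105.08769, 2021.

\bibitem{Wong}
T.~Wongpiromsarn, T.~Uthaicharoenpong, Y.~Wang, E.~Frazzoli and D.~Wang.
Distributed traffic signal control for maximum network throughput.
In \emph{15th International IEEE Conference on Intelligent Transportation
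Systems}, 588--595, 2012. arXiv:1205.5938.

\end{thebibliography}

\end{document}
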